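# Online Markets with Patient Traders: An Additive Approximation Scheme, and PSPACE-Hardness at Two Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Kleinberg, and Sandholm (2007) asked how hard it is to design an optimal online auction for bidders who have arrival and departure times, and whether the optimum can be approximated. We address both questions.

For exact design, with independent bidders whose arrival times are known, we find a sharp threshold. With one unit, an optimal Bayesian mechanism can be computed in polynomial time. With two units the problem is PSPACE-hard, for efficiency and for revenue.

Our main result is an approximation scheme for a much larger class of markets. Buyers and sellers of identical units both arrive and depart, their values lie in [0,1], and the input has an arbitrary joint distribution whose future can be sampled given its past. For each fixed ε, a polynomial-time policy matches the efficiency of the best online policy up to ε times the expected maximum number of profitable trades. With k units for sale, the loss is at most εk, however long the horizon. The algorithm works by repeatedly consulting a simulated prophet.

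When bidders form a Poisson population, and the supply is costless and independent of them, we also obtain an additive approximation scheme for revenue. Its mechanisms are exactly Bayesian incentive compatible against false values, late arrivals, and early departures.

## Introduction

A buyer of a ticket, a computing slot, or a perishable product can usually wait for a while, and the goods may also come and go. A seller with a statistical model of such a market would like a program that turns the model into a good mechanism.

When independent bidders must be answered on arrival, this is a small dynamic program whose state is essentially the remaining inventory. Once bidders can wait, the state must also record who is waiting. Once their types are dependent, it must record the whole history. In their paper on automated online mechanism design, (Hajiaghayi, Kleinberg, & Sandholm 2007) ask whether this explosion can be avoided, exactly or approximately, for a fixed stock and for re-usable goods.

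Prophet inequalities cannot settle the question. The same paper shows that with k units and a random market size, every online policy may lose Ω(k) against a prophet. We therefore compare against the best *online* policy. The prophet remains useful, as a subroutine.

### Setting

Time is divided into periods 1, …, T. A *trader* j is a buyer or a seller of one unit, and all units are identical. Her *type* consists of a *window* W_j = [a_j, d_j] and a value v_j, and is revealed on arrival. A buyer and a seller may trade in any period that lies in both windows. The *gain* is the buyer's value minus the seller's, and the trade is *profitable* if its gain is positive. Nobody trades twice. A trader with a_j = d_j is *instantaneous*.

This market model, which follows (Blum, Sandholm, & Zinkevich 2006), has several familiar special cases. In each, the sellers have value 0 and the buyers are called bidders.

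- **k units:** there are k sellers with window [1, T].
- **Re-usable goods:** there is one instantaneous seller in each period.
- **Perishable inventory:** the sellers have arbitrary, possibly random, windows.

A *scenario* lists the arrivals in each period, together with any other observed signals. A *history* is a prefix of a scenario, and E_t denotes expectation given the history through period t. Let n bound the number of traders, the number of periods, and the bit length of a scenario.

The *efficiency* of a policy is its total gain. OPT is the largest expected efficiency of an online policy. Vol is the expectation of the largest number of profitable trades that can be made in hindsight.

We use three kinds of distributional information.

- **Independent bidders:** each bidder has a known arrival time, and an independent, explicitly listed distribution of departure time and value.
- **Simulator:** the distribution of scenarios is arbitrary. Given a history, we can draw a scenario from the conditional distribution.
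- **Poisson bidders:** for each type θ in an explicit list, the number of bidders of that type is an independent Poisson variable with mean f_θ.

When incentives matter, a bidder may report any listed type whose window is contained in her own. With k units, reports of a later departure can also be allowed, since delivery at the reported departure makes them useless. Payments are nonnegative.

A mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting maximizes expected utility for a bidder who knows only her own type, when others are truthful. All mechanisms must give truthful bidders nonnegative expected utility. Let x_θ and p_θ be the winning probability and expected payment of report θ. These conditions then read

$$v_\theta x_\theta-p_\theta\ \ge\ \max\{0,\ v_\theta x_{\theta'}-p_{\theta'}\}\qquad\text{whenever }\theta\text{ may report }\theta'. \tag{1}$$

### Our contributions

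First, we locate the boundary of exact design for independent bidders. One unit is easy (Theorem 1). Two units are PSPACE-hard, under either Bayesian or dominant-strategy incentives (Theorem 2).

Second, given a simulator and values in [0,1], we achieve efficiency OPT − ε·Vol in polynomial time for every fixed ε (Theorem 3). There is no restriction on correlation, patience, or supply. This is a result about allocation, with types observed. If all profitable trades have gain bounded below by a constant, it is a multiplicative approximation scheme.

Third, for Poisson bidders and an independent, costless supply, we convert the policy into an exactly BIC mechanism. Its revenue is within ε(1 + Vol) of optimal, with all three parameters of each type private (Theorem 8).

The exponents in our running times grow very quickly with 1/ε. We do not obtain an approximation scheme for dominant-strategy mechanisms.

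### Prior work on online auctions

Worst-case analyses of patient traders include (Blum, Sandholm, & Zinkevich 2006) and (Hajiaghayi *et al.* 2005). With a known distribution, (Parkes & Singh 2003) implement an optimal policy once it has been computed. (Pai & Vohra 2013) and (Mierendorff 2016) characterize revenue-optimal auctions under regularity conditions or in small cases. The structure behind Theorem 1 is closely related to that of the efficient single-object auction of (Mierendorff 2013). We include that theorem to show that Theorem 2 is sharp.

Our passage from policies to mechanisms adapts known tools. The reduction from revenue to efficiency is due to (Cai, Daskalakis, & Weinberg 2012). Matching types to surrogates is due to (Hartline, Kleinberg, & Malekian 2011) and (Bei & Huang 2011), and its use for revenue to (Daskalakis & Weinberg 2012). Bernoulli factories were used for exact incentives by (Dughmi *et al.* 2017).

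### Prior work on optimal online policies

(Anari *et al.* 2019) give approximation schemes for independent, instantaneous bidders under production constraints. For general bipartite graphs, approximating the optimal online matching within some constant is PSPACE-hard (Papadimitriou *et al.* 2021). Matching with random abandonment is also hard to approximate (Yan & Varma 2026). Those reductions use many kinds of goods, whereas ours uses two identical units.

With a simulator, generic planning takes time exponential in the horizon (Kearns, Mansour, & Ng 2002). (Chen & Goldberg 2018) remove this dependence for optimal stopping, and we use their method in Lemma 6.

Closest to Theorem 3 are (Cetin, Chen, & Goldberg 2025) and (Zhang & Jaillet 2025). They run a gradient method on the exponentially large scenario tree and evaluate only the coordinates they need. We borrow this idea. Their algorithms are faster than ours, but their error is ε times the *number of decisions*, which says nothing when bidders far outnumber units. They also solve convex relaxations, which do not capture the integer constraints of a thin market. Our use of the prophet addresses the first difficulty, and our relaxation addresses the second.

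## Exact design: upper and lower bounds

This section concerns k units and independent bidders. Since units do not expire, each decision can be postponed until the bidder departs. We process arrivals and departures one at a time.

### One unit

**Theorem 1.** *With one unit and independent bidders, an optimal online policy can be computed in polynomial time. So can a BIC mechanism of maximum revenue or efficiency.*

*Proof.* Give the types arbitrary rational weights. At a given moment, let U(S) be the optimal expected weight of the winner when S is the set of waiting types. We claim that U(S) = max_{θ∈S} U({θ}) for nonempty S.

Use backward induction, writing U⁺ for the function just after an event. A departure takes a maximum with the departing weight, which preserves the claim. The arrival of a random type θ′ gives

$$U(S)=\mathbb E\max\{U^+(S),\,U^+(\{\theta'\})\}.$$

This is a nondecreasing function of U⁺(S), so it also preserves the claim. It therefore suffices to tabulate U on singletons and on the empty set.

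We can thus optimize any linear function over the polytope of vectors (x_θ) achieved by online policies. Its vertices have polynomial bit length. Perturbing the weights makes the optimal vertex unique, and lets us recover its coordinates from optimal values. By the equivalence of optimization and separation (Grötschel, Lovász, & Schrijver 1988), we can optimize over this polytope subject to (1) and p ≥ 0, and write the solution as a lottery over polynomially many tabulated policies. □

### Two units

**Theorem 2.** *With two units and independent bidders, deciding whether OPT is at least a given rational is PSPACE-complete. The same question is PSPACE-hard for the optimal efficiency and the optimal revenue, both of BIC mechanisms and of dominant-strategy mechanisms. It is also PSPACE-hard to decide whether an optimal mechanism sells to the first bidder.*

*Proof.* Given the history at some moment, let m₁ and m₁ + m₂ be the optimal future efficiency with one and with two units left. Both m₁ and m₂ are zero at the end. Bellman's equation gives two rules for moving backward in time:

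- An arrival replaces (m₁, m₂) by its expectation over the bidder's type.
- The departure of a bidder of value v replaces (m₁, m₂) by the two largest of m₁, m₂, v.

In particular, m₁ ≥ m₂. Depth-first evaluation of these rules takes polynomial space. We prove hardness in four steps.

*Step 1: a computation as a placement of dominoes.* Take a deterministic polynomial-space machine whose configurations are s-bit strings, with a unique accepting configuration that is its own successor. Let R_i(u, w) indicate that 2^i steps lead from u to w. As in (Savitch 1970),

$$R_i(u,w)=\sum_{c}R_{i-1}(u,c)\,R_{i-1}(c,w). \tag{2}$$

Determinism ensures that at most one term is nonzero.

Start with the pair of initial and accepting configurations, and consider *primary bits* c_s, b_s, …, c₁, b₁. The string c_i is a midpoint, and the bit b_i selects one of the two halves. A polynomial-size circuit of AND gates and negations computes R₀ on the final pair.

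Introduce a variable for each gate. For literals a and b, the equation g = a ∧ b is equivalent to three *tests*:

$$\neg g\ \vee\ (g\wedge a),\qquad \neg g\ \vee\ (g\wedge b),\qquad (a\wedge\neg b)\vee(b\wedge g)\vee(\neg a\wedge\neg g).$$

Add a test that the output is true. Each test has at most three mutually exclusive terms, each with at most two literals.

We now create *players*, who have *options*, some pairs of which *conflict*.

- Each variable gets an even number of copies, arranged in a cycle. Each copy is a player with options 0 and 1. Option 1 of a copy conflicts with option 0 of the next.
- Each test is a player whose options are its terms. For each literal of a term, the term conflicts with the falsifying option of an odd-numbered copy reserved for this occurrence.

Call the first copy of each primary bit a *primary player*. Given their choices, the other players have exactly one conflict-free choice if the circuit accepts, and none otherwise.

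The conflict graph is a disjoint union of paths with at most five vertices each. We can therefore assign each option a *domino* {i, i+1} ⊆ {1, …, P} so that two options conflict exactly when their dominoes overlap. Let r be the number of players, and take P ≥ 2r. A choice is conflict-free exactly when it covers 2r cells.

*Step 2: the market counts covered cells.* Put A = P + 2 and H = A + P². The market ends with *stages* 2P, 2P−1, …, 0, in this order. Between consecutive stages comes an instantaneous *shock* bidder, whose value is 0 or H with equal probability. A *selector* arrives just before stage 2P and departs after stage 0. Her value is H − ζ, with ζ uniform on {1, …, P}.

Let ⟨α, β⟩ denote the type that departs in stage α + β and has value

$$H-2^{-(\alpha+\beta)}(A+\alpha\beta).$$

Each player becomes a bidder who arrives before the selector and picks an option uniformly at random. Domino {i, i+1} corresponds to type ⟨i−1, i+2⟩. For each cell i, a bidder of the fixed type ⟨i, i⟩ also arrives before the selector.

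In stage j, write m_i = H − 2^{−j}δ_i. Working backward, we start in stage 0 with δ₁ = ζ and δ₂ = H.

- A departure of type ⟨α, β⟩ leaves δ₁ unchanged, since A + αβ > ζ. It replaces δ₂ by min{δ₂, A + αβ}.
- A shock replaces (m₁, m₂) by its average with (H, m₁) and increases j by one. So it leaves δ₁ unchanged and adds ζ to δ₂.

Let F(ζ) = A + 2Pζ − ζ². By stage 2P, type ⟨α, β⟩ contributes the following term to the minimum that defines δ₂:

$$A+\alpha\beta+(2P-\alpha-\beta)\zeta\;=\;F(\zeta)+(\zeta-\alpha)(\zeta-\beta).$$

The smallest term from the fixed types is F(ζ), which is below the initial term H + 2Pζ. A domino contributes F(ζ) − 2 if it covers ζ, and at least F(ζ) otherwise. Averaging over ζ, we find that just before the selector arrives,

$$m_1=\mu,\qquad m_2=\mu_0+\kappa\cdot(\text{number of covered cells}).$$

Here μ, μ₀ ≥ 0 and κ = 2^{1−2P}/P are explicit constants. Moreover μ₀ + κP ≤ μ, because F(ζ) − 2 ≥ ζ.

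*Step 3: the market evaluates (2).* Say that a moment *encodes* a 0/1 function ψ of the history if m₁ = μ and m₂ = ℓ + Δψ, for known constants ℓ ≥ 0 and Δ > 0 with ℓ + Δ ≤ μ.

Just before the selector, place an instantaneous bidder of value μ₀ + κ(2r − 1). The moment before her encodes conflict-freeness. Before that, let the non-primary players arrive. By the uniqueness in Step 1, averaging over them only rescales Δ, and we have encoded R₀.

Suppose R_{i−1} is encoded. Let the player b_i arrive just before this moment, and precede her by an instantaneous bidder of value ℓ + Δ/2. Averaging over b_i gives ℓ, ℓ + Δ/2, or ℓ + Δ. Taking the maximum with ℓ + Δ/2 therefore encodes the product in (2). Before that, let the players of c_i arrive. By (2), averaging over them encodes R_i.

After s rounds, OPT is μ + ℓ + Δ if the machine accepts, and μ + ℓ otherwise. All numbers have polynomial length. If we put one more instantaneous bidder first, with value ℓ + Δ/2, an optimal policy serves her exactly when the machine rejects.

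*Step 4: incentives.* Use the optimal policy that serves a bidder only when her value exceeds the marginal value of a unit. Charge every winner except the selector her reported value. This is truthful in dominant strategies: a player's types with earlier departures have larger values, and a shock who reports 0 never wins.

It remains to check that the selector's allocation is monotone. After she arrives, a last remaining unit is sold only to a shock of value H or to her. Raising her value raises m₂, so it can only postpone the sale of the other unit. Hence she can only go from losing to winning, whatever the others report. Threshold payments now implement OPT in dominant strategies.

For revenue, change her value to H − (ζ+1)/2. Her virtual value is then H − ζ. In a BIC mechanism her expected payment is at most her expected virtual surplus, with equality for threshold payments (Myerson 1981). The others pay at most the value they receive. So the optimal revenue equals the OPT computed above, and the same allocation rule attains it. □

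## Dependent traders: an approximation scheme

We return to general two-sided markets.

**Theorem 3.** *Suppose that all values lie in [0,1] and the distribution is given by a simulator. For every ε > 0 there is a randomized online policy with expected efficiency at least*

$$\mathrm{OPT}-\varepsilon\cdot\mathrm{Vol}$$

*that uses* $n^{2^{O(1/\varepsilon^2)}}$ *time and simulator calls.*

With k units, Vol ≤ k. If every profitable trade gains at least 1/h, then greedy trading shows that OPT ≥ Vol/(2h). In that case we obtain a (1 − ε)-approximation in polynomial time for every fixed h and ε.

Some such condition is needed for a multiplicative guarantee from samples. Suppose one unit is offered to an instantaneous bidder of value δ, and a bidder of value 1 follows with probability either 0 or 2δ. Telling the two cases apart takes Ω(1/δ) samples.

### Example: k units

We first describe the central idea informally. Replace the supply constraint by a price λ that depends on the entire scenario. An online policy then faces the price E_t[λ] at time t. Its best response may accept far more than k bidders, and a gradient method for λ then needs many rounds.

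Instead, let a prophet choose the best set of at most k bidders *at the prices* E_t[λ]. Give each bidder a fractional allocation equal to the conditional probability that the prophet chooses her. Since the prices are known online, this allocation has the same expected net gain as the prophet. It may be infeasible, but its total has second moment O(k²). Hence O(1/ε²) gradient steps make the average allocation nearly feasible, whatever the horizon.

General markets also need integer decisions where trade is thin. We combine the prophet with short blocks in which such decisions are optimized directly.

### A relaxation

Assume 1/ε is an integer. We prove a loss of O(ε)·Vol with an absolute constant, which suffices.

Round buyers' values down and sellers' values up to multiples of ε. This costs at most 2ε·Vol, and OPT now refers to the rounded market. A *class* consists of the traders on one side with one value. There are C = 2(1/ε + 1) classes.

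Split each period into n periods, so that an optimal policy needs at most one trade per period. Number the traders in order of arrival. A *candidate* e consists of a period t(e) and a buyer and seller present in that period, with gain g_e > 0.

**The clock.** Run an imaginary greedy policy that makes one profitable trade per period whenever it can. Call its trading periods *ticks*, and let N be their number. Then E[N] ≤ Vol.

The greedy matching is maximal, so every candidate contains one of its 2N traders. Hence every matching of candidates, even a fractional one, has size at most 2N. No candidate precedes the first tick. We may therefore condition on the history at that tick and assume N ≥ 1.

**Blocks.** We use random shifting in the manner of (Hochbaum & Maass 1985). Put D = 2^{1/ε} and Γ = CD³/ε⁴. Draw i and i′ independently and uniformly from {0, …, 1/ε − 1}, and set

$$B=\Gamma^{i}/\varepsilon,\qquad L=\Gamma^{i+1},\qquad M=2^{i'}B .$$

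Choose a uniform residue modulo B, and end a *block* of periods after each tick whose number has that residue. Blocks can be recognized online. Each has at most B ticks, and there are at most N/B + 2 ≤ 3N of them.

A trader is *local* if her window lies within one block. She is *long* if her window contains more than L ticks. Otherwise she is *bad*. These labels may be known only in hindsight.

In a fixed scenario, each trader is bad with probability at most 2ε. Indeed, her number of ticks lies in (Γ^i, Γ^{i+1}] with probability at most ε. If it is at most Γ^i = εB, her window crosses a block boundary with probability at most ε.

**Plans.** A *block strategy* is a deterministic online rule that selects at most M candidates in each block. Within a block, these must have distinct periods and no trader in common. Traders may be repeated across blocks.

A *plan* π = (x, y, q) has three parts:

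- x is the average of the indicator vectors of finitely many block strategies.
- y_e ≥ 0 is defined for each candidate e, and depends only on the history through t(e).
- q_{jβ} ≥ 0 is defined for each long trader j and each block β that meets her window. It may depend on the whole scenario.

One may think of q_{jβ} as the share of j lent to block β. For a trader j, a class c, and a block β, define

$$\mathrm{load}_j=\sum_{e\ni j}y_e+\sum_\beta q_{j\beta},\qquad 
\mathrm{gap}_{c\beta}=\sum_{\substack{e:\ t(e)\in\beta,\\ e\text{ has a long trader in }c}}x_e\;-\;\sum_{j\in c}q_{j\beta}.$$

Let bad(e) be the number of bad traders in e. Let u_β be the largest load of a trader local to β, or 0 if there is none. The *score* of the plan in a scenario is

$$\Phi(\pi)=\sum_e\bigl(g_e-\mathrm{bad}(e)\bigr)(x_e+y_e)-2\sum_j(\mathrm{load}_j-1)^+-\sum_{c,\beta}\mathrm{gap}_{c\beta}^{\,+}-6M\sum_\beta u_\beta .$$

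In each scenario, let 𝒫 be the polytope of nonnegative pairs (y, q) with every load at most 1 and with Σ_j q_{jβ} ≤ 2M for every β.

**Lemma 4.** *For each choice of the random parameters there is a plan π\* such that x\* is a single block strategy and (y\*, q\*) ∈ 𝒫 in every scenario. Averaged over the parameters, E[Φ(π\*)] ≥ OPT − O(ε)E[N].*

*Proof.* Take an optimal deterministic policy that makes only profitable trades. Put its first M trades in each block into x\*, and the rest into y\*. Set q\*_{jβ} = 1 when x\* uses the long trader j in β. All loads are at most 1 and all gaps are zero.

The policy uses at most 4N traders, so bad traders cost at most 8εN on average. If it makes n_β trades in β, then u_β ≤ 1, and u_β = 0 unless n_β > M. The possible values of M below n_β sum to at most 2n_β. So the last term of Φ costs at most 12ε Σ_β n_β ≤ 24εN on average. □

### Rounding a plan

**Lemma 5.** *Given online access to y and to the block strategies of a plan π, there is an online policy whose expected efficiency in every scenario is at least Φ(π) − O(ε)(N + ‖y‖₁).*

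*Proof.* The policy *fires* candidates in two ways.

First, each block independently picks one of the strategies averaged in x, and fires the candidates that it selects in that block.

Second, each candidate has an *owner*. Among its traders who arrived in the current block, the owner is the one who departs first. If there is a tie, or neither arrived in this block, the owner is the buyer. The owner is known online. If exactly one of the two traders is local, then she is the owner.

Each trader draws an independent uniform number in [0,1]. She adds up y_e over the candidates she owns, in order of time, and fires the one at which the sum first exceeds her number. Thus e is fired by its owner with some probability y′_e ≤ y_e, and

$$\sum_e (y_e-y'_e)\le\sum_j(\mathrm{load}_j-1)^+ . \tag{3}$$

A firing sends one *request* to the class of each of its two traders. We say that the request *names* that trader. The class ignores the name and answers with its unused present member who departs first, if there is one. That member is then used. If both requests are answered, the two answering traders trade, with gain g_e.

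Earliest departure first finds a maximum matching between time points and intervals (Glover 1967). Each unanswered request costs at most 1. It therefore suffices to exhibit, in hindsight, a matching that leaves few requests unanswered. Fix the scenario.

*Requests that name bad traders.* We leave these unanswered. Their expected number is at most Σ_e bad(e)(x_e + y_e).

*Requests that name local traders.* Fix a block β. A candidate with two traders local to β contains a local trader whom greedy matched at a tick of β. There are at most 2B such traders. So owners fire at most 2Bu_β such candidates in expectation, and we discard their requests.

A local trader is now named at most twice: once by her block, and once by her own firing. These two events are independent. The block names at most 2M traders, and each local trader fires with probability at most u_β. Let each local trader answer one request that names her. In expectation, at most 4Bu_β + 2Mu_β ≤ 6Mu_β requests are lost.

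*Requests that name long traders.* We may assume N > L, since otherwise there are none. Fix a class c, and consider only its long traders and the requests that name them. Let X(I) count these requests in a set I of periods.

By Hall's theorem, a maximum matching leaves unanswered at most

$$\max_V\ \bigl[X(\overline V)-\#\{j:W_j\not\subseteq V\}\bigr] \tag{4}$$

requests. Here V ranges over unions of these traders' windows, and $\overline V$ is its complement. To see this, take a set of requests of maximum deficiency, and let V be the union of the windows that contain none of them.

Each maximal interval of V contains more than L ticks. So at most 2N/L blocks meet both V and $\overline V$, and each of their strategies sends at most M requests to c. A block inside $\overline V$ borrows only from traders with W_j ⊄ V. An owner's firing in $\overline V$ also names only such traders. Therefore, for every V,

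$$\mathbb E X(\overline V)-\#\{j:W_j\not\subseteq V\}\le\sum_{j\in c}(\mathrm{load}_j-1)^++\sum_\beta \mathrm{gap}_{c\beta}^{\,+}+\frac{2MN}{L}. \tag{5}$$

It remains to bound the deviation of $X(\overline V)$ from its mean, uniformly in V. Cut time into at most 2N/L *stretches* with at most L ticks each. No stretch contains a maximal interval of V, so each meets $\overline V$ in at most one interval.

Fix a stretch S, and put μ_S = E X(S) and Q = D/ε. The requests come from independent sources, each of which sends at most M. So the count in any prefix of S has variance at most Mμ_S.

For each l = 1, …, Q, mark the shortest prefix whose mean count reaches lμ_S/Q, and also the prefix one period shorter. By monotonicity of counts, the deviation of any prefix is at most μ_S/Q plus the largest deviation of a marked prefix. Bounding this maximum by the root of the sum of squares gives

$$\mathbb E\max_{\text{intervals }I\subseteq S}|X(I)-\mathbb EX(I)|\le 2\Bigl(\frac{\mu_S}{Q}+\sqrt{2QM\mu_S}\Bigr)\le\frac{4\mu_S}{Q}+Q^2M .$$

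There are at most 3N/B blocks, so the means μ_S, summed over all classes and stretches, total at most 2‖y‖₁ + 6DN. Also CQ²M/L ≤ ε. Hence the deviations, together with the last terms of (5), total O(ε)(N + ‖y‖₁).

Adding (3) to the three kinds of losses proves the lemma. □

### Solving the relaxation

For now, assume that conditional expectations can be evaluated exactly. What matters is that they are nested only to a depth that is independent of n.

**Lemma 6.** *Suppose each candidate e has a reward in [−2, 1] that is known at time t(e). Using conditional expectations nested to depth O(M³/ε), one can define a block strategy whose expected reward in each block, given the history at its start, is within ε of optimal.*

*Proof.* We first recall the stopping rule of (Chen & Goldberg 2018). Let Z_t ∈ [0,1] be known at time t, and define

$$Y^0_t=1-Z_t,\qquad Y^{l+1}_t=Y^l_t-\mathbb E_t\bigl[\min_s Y^l_s\bigr].$$

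These numbers are nonnegative and nonincreasing in l. At the last period, $Y^I_T=Y^0_T-\sum_{l<I}\min_sY^l_s$. Hence $\min_sY^I_s\le1/I$ in every scenario. The quantity $\mathbb E[Y^0_\tau-Y^I_\tau]$ is the same for all stopping times τ ≤ T. So stopping when $Y^I_t\le 2/I$ first holds maximizes E[Z_τ] to within 2/I.

Now construct strategies by induction on the number m of selections remaining, for every history and every list of earlier selections in the block. The payoff for stopping at a later period t is the maximum, over admissible candidates at t, of the reward plus the conditional expected reward of the strategy for m − 1. Quitting, with payoff 0, is always allowed, and it is the only choice after the block ends.

These payoffs lie in [0, M]. Scale them and apply the stopping rule with I = 2M²/ε. Each of the M levels loses at most ε/M. □

To linearize the score, let G(π) be the vector with three groups of coordinates: all loads, all gaps, and a second copy of the loads of local traders. Let b equal 1 on the first group and 0 elsewhere. Let Λ be the set of nonnegative vectors that are at most 2 on the first group, are at most 1 on the second, and sum to at most 6M over each block in the third. In each scenario,

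$$\Phi(\pi)=\min_{\lambda\in\Lambda}\mathcal L(\pi,\lambda),\qquad 
\mathcal L(\pi,\lambda)=\sum_e(g_e-\mathrm{bad}(e))(x_e+y_e)-\lambda\cdot(G(\pi)-b).$$

> **Algorithm ConsultProphet**
>
> **Input:** the simulator and the block parameters
> **Output:** a plan
>
> Set K = M⁴/ε² and η = 1/√K. Set λ¹ = 0 in every scenario.
> For k = 1, …, K:
>
> 1. Write 𝓛(π, λᵏ) = λᵏ·b + α·x + ρ·y + σ·q. Put ᾱ_e = E_{t(e)}[α_e] and ρ̄_e = E_{t(e)}[ρ_e].
> 2. Let xᵏ be the block strategy of Lemma 6 for the rewards ᾱ.
> 3. In each scenario, let the prophet choose (zᵏ, qᵏ) ∈ 𝒫 to maximize ρ̄·z + σ·q.
> 4. Set yᵏ_e = E_{t(e)}[zᵏ_e] and πᵏ = (xᵏ, yᵏ, qᵏ).
> 5. In each scenario, let λᵏ⁺¹ be the Euclidean projection of λᵏ + η(G(πᵏ) − b) onto Λ.
>
> Return the average π of π¹, …, π^K.

Here the superscript k counts rounds. Lemma 6 applies because each of the two traders in e reduces α_e by at most 1.

**Lemma 7.** *The returned plan satisfies E‖y‖₁ ≤ 2E[N] and E[Φ(π)] ≥ E[Φ(π\*)] − O(ε)E[N].*

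*Proof.* Each zᵏ is a fractional matching, so E‖yᵏ‖₁ = E‖zᵏ‖₁ ≤ 2E[N].

*Each round does nearly as well as π\*.* The numbers yᵏ_e, y\*_e, and ρ̄_e are all known at time t(e). Hence

$$\mathbb E[\rho\cdot y^k+\sigma\cdot q^k]=\mathbb E[\bar\rho\cdot z^k+\sigma\cdot q^k]\ \ge\ \mathbb E[\bar\rho\cdot y^*+\sigma\cdot q^*]=\mathbb E[\rho\cdot y^*+\sigma\cdot q^*].$$

Similarly, Lemma 6 gives E[α·xᵏ] ≥ E[α·x\*] − 3εE[N]. Therefore

$$\mathbb E\,\mathcal L(\pi^k,\lambda^k)\ge\mathbb E\,\Phi(\pi^*)-3\varepsilon\,\mathbb EN. \tag{6}$$

*The gradients are small.* Fix a trader j. Let w_t be the sum of zᵏ_e over her candidates in period t, and let w̄_t = E_t[w_t]. Her load from yᵏ is Σ_t w̄_t. Since Σ_t w_t ≤ 1,

$$\mathbb E\Bigl(\sum_t\bar w_t\Bigr)^2\le 2\sum_t\mathbb E\Bigl[\bar w_t\ \mathbb E_t\sum_{s\ge t}w_s\Bigr]\le 2\,\mathbb E\sum_t w_t .$$

This is a classical estimate; see (Burkholder, Davis, & Gundy 1972). Summed over j, the right side is at most 8E[N].

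The loads from qᵏ are at most 1 each and total at most 6MN. The squared gaps total O(M²) in each block. So E‖G(πᵏ)‖² = O(M²)E[N].

*The regret is small.* We use the analysis of (Zinkevich 2003), arranged so that ‖b‖ does not appear. Put Δᵏ = λᵏ⁺¹ − λᵏ. For any λ ∈ Λ, the projection gives

$$2\eta\,(G(\pi^k)-b)\cdot(\lambda-\lambda^{k+1})\le\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2-\|\Delta^k\|^2 .$$

Add 2η(G(πᵏ) − b)·Δᵏ to both sides and sum over k. On the right, the terms in b telescope to −2ηb·λ^{K+1} ≤ 0. Also 2ηG·Δ − ‖Δ‖² ≤ η²‖G‖². Thus in every scenario,

$$\frac1K\sum_k\mathcal L(\pi^k,\lambda^k)-\mathcal L(\pi,\lambda)\le\frac{\|\lambda\|^2}{2\eta K}+\frac{\eta}{2K}\sum_k\|G(\pi^k)\|^2. \tag{7}$$

Choose λ to minimize 𝓛(π, ·), with its first group equal to zero wherever the load is at most 1. At most 2‖y‖₁ + 6MN loads exceed 1. The other two groups contribute at most C + 36M² to ‖λ‖² per block, and C ≤ 4M. So E‖λ‖² = O(M²)E[N].

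The right side of (7) therefore has expectation O(M²/√K)E[N] = O(ε)E[N]. Combining this with (6) finishes the proof. □

### Using the simulator

*Proof of Theorem 3.* With exact conditional expectations, Lemmas 4, 5, and 7 give efficiency OPT − O(ε)·Vol.

The construction has O(KM³/ε) = 2^{O(1/ε²)} layers. For fixed ε, each layer defines polynomially many bounded functions. Each function is computed in polynomial time from the scenario and from conditional expectations of functions in earlier layers.

Replace each conditional expectation by an average over independent simulator calls. Attach the samples to the pair consisting of the function and the history. Draw them when they are first needed, and store them. The recursion has polynomial branching, so it takes time $n^{2^{O(1/\varepsilon^2)}}$.

For the analysis, imagine that all samples are drawn in advance, layer by layer. This does not change the distribution of the policy's actions. There are at most 2^{poly(n)} pairs. Fix an inverse polynomial δ. By Hoeffding's inequality and a union bound, polynomially many samples per pair ensure the following with probability at least 1 − δ: every estimate is within δ of the conditional expectation of the function *as actually computed* in the earlier layers.

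Fix such samples. Each estimate depends only on its history, so the algorithm still produces a plan, and Lemma 5 and inequality (7) hold exactly. The other relations in Lemmas 6 and 7 hold up to δ times a polynomial. In Lemma 6, the slack between 1/I and 2/I ensures that the rule still stops. We never compare this run with an exact run, so no continuity of the prophet's choice is needed.

Since N ≥ 1, a small enough δ makes these errors at most εE[N]. If the estimates fail, the efficiency is still nonnegative, so failure costs at most δn. □

## Private arrivals, departures, and values

We now consider Poisson bidders and mechanisms that treat bidders symmetrically. Each bidder sees the others as a Poisson population with the original means. Thus x_θ is the winning probability of one additional bidder who reports θ. The expected number of winners of type θ is f_θx_θ, and the expected revenue is Σ f_θp_θ. Let REV be the supremum of this revenue over BIC online mechanisms.

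**Theorem 8.** *Suppose the bidders are Poisson, with values in (0,1]. Suppose the sellers have value 0, are independent of the bidders, and are given by a simulator. Fix ε > 0.*

*In expected time polynomial in the input size, Σ f_θ, and log(1/δ), one can construct an online mechanism that has the following properties with probability at least 1 − δ. It is exactly BIC, it charges only winners and never more than their reported values, it runs in expected polynomial time, and its expected revenue is at least REV − ε(1 + Vol).*

*The same holds with efficiency in place of revenue and OPT in place of REV.*

*Proof.* Put V = 1 + Vol and γ = ε²/(1 + Σ f_θ). Again a loss of O(ε)V suffices. To apply Theorem 3, ignore all bidders after a polynomial number, chosen so that at most ε² are ignored in expectation. Present bidders of equal type to the policy in random order.

*Step 1: a target and a policy.* Start with weights λ_θ = 0, and repeat the following for ⌈1/γ²⌉ rounds.

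1. Apply Theorem 3, with accuracy ε², to the market in which type θ has value λ_θ and true types are visible as signals. Let w_θ be the winning probabilities of this policy. Estimate them to within γ by simulation.
2. Find (x, p) that maximizes Σ f_θ(p_θ − λ_θx_θ/ε), subject to (1), 0 ≤ x ≤ 1, and p ≥ 0.
3. Round the estimate of x_θ − w_θ to a multiple of γ. Add γ times the result to λ_θ, and clip to [0,1].

Comparing items 1 and 2 with any BIC mechanism shows that, in every round,

$$\sum_\theta f_\theta\bigl(p_\theta-\lambda_\theta(x_\theta-w_\theta)/\varepsilon\bigr)\ge \mathrm{REV}-O(\varepsilon)V .$$

From now on, let x, p, and w denote averages over the rounds. Then (x, p) satisfies (1), and w is achieved by the uniform mixture of the policies. By the one-dimensional form of the regret bound (7), the average of the product involving λ_θ above is at least (x_θ − w_θ)⁺ − O(γ).

Let ŵ be the averaged estimate of w, and set z_θ = min{x_θ, (ŵ_θ − 2γ)⁺}. Then z_θ is a known rational, and either z_θ = 0 or z_θ ≤ w_θ − γ. Moreover,

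$$\sum_\theta f_\theta p_\theta-\frac1\varepsilon\sum_\theta f_\theta(x_\theta-z_\theta)\ge\mathrm{REV}-O(\varepsilon)V. \tag{8}$$

*Step 2: tickets.* A *ticket* θ′ will win, within the window of θ′, with probability exactly z_θ′. Consider fractional matchings between types and tickets, with capacities f on both sides. Type θ may take ticket θ′ if her window contains its window, and this edge has weight v_θz_θ′ − (1 − ε)p_θ′.

Compute a maximum-weight matching m, and optimal dual variables s_θ′ ≥ 0 for the tickets. Price ticket θ′ at (1 − ε)p_θ′ + s_θ′. A bidder who reports θ receives ticket θ′ with probability m_θθ′/f_θ.

By complementary slackness, a truthful bidder receives only tickets that maximize her utility, and this utility is nonnegative. She goes without a ticket only if none offers positive utility. A misreport gives access to no other tickets. So the mechanism is BIC. We collect the price by charging winners the price divided by z_θ′, which is at most the reported value.

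Let u_θ = v_θx_θ − p_θ ≥ 0. By (1) and z ≤ x, each edge has weight at most u_θ + εp_θ′. The identity matching has weight at least Σ f_θ(u_θ + εp_θ − (x_θ − z_θ)). Comparing the two matchings shows that Σ m_θθ′p_θ′ is at least the left side of (8). The revenue is at least 1 − ε times this sum. Since REV ≤ Vol, the revenue is at least REV − O(ε)V.

*Step 3: honoring the tickets.* Add independent Poisson dummy tickets, so that ticket θ′ has total mean f_θ′. Present each ticket to the mixed policy at the ticket's arrival time, which is no earlier than its holder's. The tickets have exactly the original distribution of bidders. So an additional ticket θ′ is selected with probability w = w_θ′.

We deliver to a selected ticket with probability z/w, where z = z_θ′, and otherwise discard the unit. Suppose z > 0. Although w is unknown, a fresh simulation yields a coin of bias w.

We use the following theorem of (Huber 2016). Given a > 1 and a coin of unknown bias r with ar ≤ 1 − γ, one can generate a coin of bias ar from O(a/γ) flips in expectation. Since z ≤ w − γ, this gives a coin of bias (1 − w)/(1 − z).

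Now repeat the following step. With probability z, deliver and stop. Otherwise flip the new coin, continuing on heads and stopping without delivery on tails. The delivery probability d satisfies d = z + (1 − w)d, so d = z/w. The expected number of steps is at most 1/γ.

The construction fails only if an estimate in Step 1 is inaccurate, and polynomially many simulations make this probability at most δ.

For efficiency, apply Theorem 3 once, with the true values. Set p = 0 and z = (ŵ − 2γ)⁺, and carry out Steps 2 and 3. The efficiency equals the weight of m. This is at least the weight of the identity matching, which is at least OPT − O(ε)V. □

## Conclusions and open problems

Patience makes exact online mechanism design PSPACE-hard as soon as there are two units. Even so, for bounded values, optimal efficiency can be approached to within ε·Vol in polynomial time, in every market of identical units that can be simulated. For Poisson bidders and an independent supply, the approximation extends to revenue with exact Bayesian incentives.

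Several questions remain. Is there an approximation scheme for the best *dominant-strategy* mechanism with private windows? Can the exponent in Theorem 3 be made independent of ε? For independent bidders, can the additive error be made multiplicative without bounding the ratio of values? Finally, our hardness proof uses non-identical bidders with random departures, so it leaves open the exact problem for i.i.d. values and publicly known windows.
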